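\documentclass[12pt]{amsart}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Mat}{\operatorname{Mat}}
\newcommand{\F}{{\mathbb F}}
\newcommand{\K}{{\mathbb K}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cP}{{\mathcal P}}
\title{On the additive constant in reductions from tensor rank to rank minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\begin{abstract}
Derksen's reduction from the Tensor Rank Problem to the Rank Minimization Problem attaches to a tensor $T$ an affine space of matrices, depending linearly on $T$, whose smallest rank is the rank of $T$ plus a large constant. We ask whether this constant is needed. The answer depends on the characteristic. Over finite fields and over algebraically closed fields of positive characteristic the constant can be $0$, with matrices of polynomial size. Over every field of characteristic $0$, the smallest possible constant for $n\times\cdots\times n$ tensors of order $d\geq 3$ grows like $n^{d-1}$, however large the matrices are.
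\end{abstract}
\maketitle

\section{Introduction}
Let $\F$ be a field and let $V=\F^{n_1}\otimes\cdots\otimes\F^{n_d}$, where all $n_j\geq 2$. We compare two problems.

\subsection*{Rank Minimization (RM)} For matrices $A,B_1,\dots,B_s$ of the same size, determine the least rank of $A+x_1B_1+\cdots+x_sB_s$ with ${\bf x}\in\F^s$. If every $B_i$ has rank $1$, the problem is called 1--RM.

\subsection*{Tensor Rank (TR)} For $T\in V$, determine the least number $\rank T$ of pure tensors with sum $T$.\\

Derksen (\cite{Derksen}) proved that RM, 1--RM, TR and low rank matrix completion can all be reduced to one another. His reductions from TR to RM have the form
$$
M(T,{\bf x})=A(T)+x_1B_1+\cdots+x_sB_s,
$$
where the $B_i$ are constant matrices and the entries of $A(T)$ are affine functions of $T$. We call any such $M$ a {\em linear reduction}, and write
$$
\mu_M(T)=\min_{{\bf x}\in\F^s}\rank M(T,{\bf x}).
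$$
We say that $M$ has {\em shift} $c$ if $\mu_M(T)=c+\rank T$ for all $T\in V$. For $V=(\F^n)^{\otimes d}$ and fixed $d\geq 3$, the reductions in \cite[\S5, \S6]{Derksen} have a shift of order $n^{2d-3}$, whereas $\rank T\leq n^{d-1}$. So an estimate of $\mu_M(T)$ within a constant factor says nothing about $\rank T$. The reduction from RM to 1--RM in \cite[\S2]{Derksen}, by contrast, leaves the minimum unchanged. This raises the question of how small the shift can be.

Earlier results point to an obstacle. Tensor decomposition by completion of Hankel matrices (\cite{BBCM}) also produces nonreduced schemes, and the least rank of a full Hankel extension is the cactus rank (\cite{BBM,BJR}). The cactus rank of an $n\times n\times n$ tensor is $O(n)$, while its rank can be $n^2/3$. In every characteristic, a matrix of linear forms with no unknown entries cannot certify more than the cactus rank (\cite{Galazka,Buczynski}, see also \cite{EGOW,GMOW}). This barrier was overcome in \cite{DM} with matrices that depend nonlinearly on $T$. Over a finite field there is an obvious reduction with shift $0$, namely a diagonal matrix with one entry for each pure tensor (compare \cite{RSC}), but its size is exponential.

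We will show that the smallest shift for $V=(\F^n)^{\otimes d}$, with $d\geq 3$ fixed, is as follows.
$$
\begin{array}{l|c|l}
\mbox{field} & \mbox{smallest shift} & \\ \hline
\mbox{finite} & 0 & \mbox{Theorem~\ref{thm:zero}}\\
\mbox{algebraically closed of characteristic $p>0$} & 0 & \mbox{Theorem~\ref{thm:zero}}\\
\mbox{any field of characteristic $0$} & \Theta(n^{d-1}) & \mbox{Theorems~\ref{thm:upper} and \ref{thm:lower}}
\end{array}
$$
All the upper bounds use matrices of polynomial size, and the lower bound holds for matrices of any size. In the first two cases we obtain a polynomial time reduction from TR to 1--RM that preserves the optimal value, and hence approximation ratios. The cactus barrier is avoided because a power of the Frobenius map kills nilpotent elements. In \S\ref{sec:other} the same construction determines all functions that have a linear reduction without shift, over an algebraically closed field of characteristic $p$. In characteristic $0$, a linear reduction without shift approximates the rank of order $3$ tensors no better than a flattening does, up to a constant factor (Theorem~\ref{thm:approx}).

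The lower bounds concern linear reductions only. We do not determine the constant in $\Theta(n^{d-1})$. For infinite fields of characteristic $p$ that are not algebraically closed, we only have the upper bound $n^{d-1}$.

To describe a linear reduction we will give an affine space $W$, a surjective affine map $W\to V$ and an affine map from $W$ to a space of matrices. An affine section of $W\to V$ and coordinates ${\bf x}$ on the fibers then give $M(T,{\bf x})$.

\section{Low rank moment matrices in positive characteristic}\label{sec:moment}
In this section $\F$ is algebraically closed of characteristic $p>0$. A small example shows how the characteristic enters.

\begin{example}
Let $T\in(\F^2)^{\otimes 3}$ have the entries $t_{i,j,l}=i+j+l$ for $i,j,l\in\{0,1\}$. With $a=e_0+e_1$ we have
$$
T=e_1\otimes a\otimes a+a\otimes e_1\otimes a+a\otimes a\otimes e_1,
$$
so $\rank T=3$. Insert unknowns between the entries $0,1,2,3$ of $T$, and form the Hankel matrix
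$$
\begin{pmatrix}
0 & x_1 & 1 & x_2\\
x_1 & 1 & x_2 & 2\\
1 & x_2 & 2 & x_3\\
x_2 & 2 & x_3 & 3
\end{pmatrix}.
$$
If $p\neq 2$, then ${\bf x}=(\frac12,\frac32,\frac52)$ gives rank $2$, which is too small. The upper left $3\times 3$ minor is $2x_1x_2-2x_1^2-1$. So for $p=2$ every completion has rank at least $3$.
\end{example}

The usual way to extract points from a moment matrix of rank at most $k$ in $n$ variables is to index it by all monomials up to degree about $k$. This gives size $n^{O(k)}$ (see for example \cite{GRT}). We will use only the powers of a one-parameter family of linear forms.

Fix $n,k\geq 1$. Let $q$ be the smallest power of $p$ with $q\geq k$, and let $D=nkq^2$. In the ring $\F[z_1,\dots,z_n]$ put $y_i=z_i^q$. Let $\cB$ be a finite set of monomials in $y_1,\dots,y_n$ that contains all $y_i$ and is closed under taking monomial divisors in $\F[y_1,\dots,y_n]$. For $f\in\F[y_1,\dots,y_n]$ and $c\in\F^n$, we write $f(c)$ for the value at $y=c$. Define
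$$
t(\alpha)=z_1+\alpha z_2+\cdots+\alpha^{n-1}z_n.
$$
Let $\cP_e$ be the span of the coefficients of $1,t(\alpha),\dots,t(\alpha)^e$, viewed as polynomials in $\alpha$. There are at most $n(e+1)^2$ such coefficients. Define
$$
\cC=\operatorname{span}(\cB\cdot\cP_D\cdot\cP_D),\qquad \cE=\operatorname{span}(\cP_k\cdot\cC).
$$
For a linear function $\lambda:\cE\to\F$, let $H(\lambda)$ be the matrix of the bilinear form
$$
\cP_k\times\cC\to\F,\qquad (f,f')\mapsto\lambda(ff')
$$
with respect to the given spanning sets. It depends linearly on $\lambda$, and it has at most $n(k+1)^2$ rows and $|\cB|\,n^2(D+1)^4$ columns.

For $c\in\F^n$, let $\lambda_c$ be the evaluation at $z=(c_1^{1/q},\dots,c_n^{1/q})$. Then $\rank H(\lambda_c)=1$, and $\lambda_c(m)=m(c)$ for $m\in\cB$. The next theorem is a converse. Its proof finds a bivariate relation and lifts the roots, as in Sudan's list decoding algorithm (\cite{Sudan}). Moments along a polynomial curve, analyzed over a rational function field, are also used in recent hardness proofs for lattice problems (see \cite{Gao,HS}).

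\begin{theorem}\label{thm:moment}
Suppose that $\rank H(\lambda)=r\leq k$. Then there are points $c_1,\dots,c_l\in\F^n$ with $l\leq r$ and nonzero scalars $w_1,\dots,w_l$ such that
$$
\lambda(m)=\sum_{j=1}^l w_j\,m(c_j)\qquad\mbox{for all $m\in\cB$.}
$$
Moreover, every $f\in\operatorname{span}\cB$ with $\lambda(f\cP_D)=0$ vanishes at $c_1,\dots,c_l$.
\end{theorem}
\begin{proof}
For a commutative $\F$-algebra $\Lambda$ we extend $\lambda$ to a $\Lambda$-linear map $\Lambda\otimes\cE\to\Lambda$. Note that $t(a)^i\in\Lambda\otimes\cP_e$ for all $a\in\Lambda$ and $i\leq e$.

The bilinear form still has rank $r$ over $\F(\alpha)$, so a nontrivial combination of $1,t(\alpha),\dots,t(\alpha)^r$ lies in its left kernel. This gives a monic $g\in\F(\alpha)[Z]$ of degree at most $r$ with
\begin{equation}\label{eq:g}
\lambda\big(g(t(\alpha))f\big)=0\qquad\mbox{for all $f\in\cC$.}
\end{equation}
If $g=1$, then $\lambda$ vanishes on $\cB$ and we take $l=0$. Otherwise, let $\theta_1,\dots,\theta_l$ be the distinct roots of $g$ in an algebraic closure of $\F(\alpha)$, and define
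$$
G(Y)=\prod_{j=1}^l(Y-\theta_j^q).
$$
The inseparable degree of $\theta_j$ is a power of $p$ that is at most $k\leq q$. So the $\theta_j^q$ are separable over $\F(\alpha)$. They are distinct and are permuted by the Galois group. Hence $G$ lies in $\F(\alpha)[Y]$ and has nonzero discriminant. Since $q\geq\deg g$, we have
$$
G(Z^q)=\prod_{j=1}^l(Z-\theta_j)^q=g(Z)g_1(Z)
$$
for some $g_1\in\F(\alpha)[Z]$ of degree at most $qk$.

Choose $\alpha_0\in\F$ that is not a pole of any coefficient of $g,g_1,G$ and not a zero of the discriminant of $G$. Let $\nu=nq$ and $\Lambda=\F[h]/(h^\nu)$. We may substitute $\alpha=\alpha_0$ or $\alpha=\alpha_0+h$ in $G$. By Hensel's lemma the results are
$$
G_0(Y)=\prod_{j=1}^l(Y-\beta_j),\qquad G_h(Y)=\prod_{j=1}^l(Y-\phi_j),
$$
where $\phi_1,\dots,\phi_l\in\Lambda$ have distinct constant terms $\beta_1,\dots,\beta_l$. Put
$$
U_0=t(\alpha_0)^q,\qquad U=t(\alpha_0+h)^q=\sum_{i=1}^n(\alpha_0+h)^{q(i-1)}y_i.
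$$
Suppose that $m\in\cB$ and that $f$ is a polynomial in $U,U_0$ over $\Lambda$ of degree at most $\nu(k-1)$. After either substitution, $g_1(t(\alpha))f$ is a polynomial in $t(\alpha_0)$ and $t(\alpha_0+h)$ of degree at most $qk+q\nu(k-1)\leq D$. Its product with $m$ therefore lies in $\Lambda\otimes\cC$, and (\ref{eq:g}) gives
\begin{equation}\label{eq:G}
\lambda\big(m\,G_h(U)f\big)=\lambda\big(m\,G_0(U_0)f\big)=0.
\end{equation}

Consider the Lagrange polynomials
$$
\varepsilon_j=\prod_{i\neq j}\frac{U_0-\beta_i}{\beta_j-\beta_i}\in\cP_D,\qquad \varepsilon_1+\cdots+\varepsilon_l=1.
$$
Fix $j$, and let $u=U-\phi_j$ and $u_0=U_0-\beta_j$. We claim that
\begin{equation}\label{eq:eigen}
\lambda(m\,\varepsilon_ju)=0\qquad\mbox{for all $m\in\cB$.}
\end{equation}
For $l=1$ this is (\ref{eq:G}) with $f=1$. For $l\geq 2$ we can write $G_h(U)=\gamma u(1-uv)$, where $\gamma=\prod_{i\neq j}(\phi_j-\phi_i)$ is a unit and $v$ is a polynomial in $u$ over $\Lambda$ of degree at most $l-2$. The difference $u-u_0$ is divisible by $h$, so
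$$
u^\nu=u^\nu-(u-u_0)^\nu=u_0\rho,
$$
where $\rho$ is a polynomial in $u,u_0$ of degree at most $\nu-1$. It follows that
$$
\varepsilon_ju=\varepsilon_ju\big(1-(uv)^\nu\big)+\varepsilon_ju^{\nu+1}v^\nu
=G_h(U)\cdot\Big(\gamma^{-1}\varepsilon_j\sum_{i=0}^{\nu-1}(uv)^i\Big)+\varepsilon_ju_0\cdot\big(\rho uv^\nu\big).
$$
Here $\varepsilon_ju_0$ is a scalar multiple of $G_0(U_0)$. The two factors in parentheses on the right have degree at most $\nu(l-1)$ in $U,U_0$. So (\ref{eq:eigen}) follows from (\ref{eq:G}).

Written out, (\ref{eq:eigen}) is the equation
$$
\sum_{i=1}^n(\alpha_0+h)^{q(i-1)}\lambda(\varepsilon_jmy_i)=\phi_j\,\lambda(\varepsilon_jm)
$$
in $\Lambda$, and the values of $\lambda$ in it lie in $\F$. The elements $(\alpha_0+h)^{q(i-1)}$ are monic in $h$ of distinct degrees less than $\nu$, so they are linearly independent over $\F$. Choose linear functions $\pi_1,\dots,\pi_n:\Lambda\to\F$ dual to them, and let $c_j=(\pi_1(\phi_j),\dots,\pi_n(\phi_j))$. Applying $\pi_i$ gives
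$$
\lambda(\varepsilon_jmy_i)=\pi_i(\phi_j)\,\lambda(\varepsilon_jm).
$$
Let $w_j=\lambda(\varepsilon_j)$. By induction on the degree of $m$ we get $\lambda(\varepsilon_jm)=w_j\,m(c_j)$ for all $m\in\cB$. We sum over $j$ and discard the terms with $w_j=0$. Finally, if $f\in\operatorname{span}\cB$ and $\lambda(f\cP_D)=0$, then $w_jf(c_j)=\lambda(\varepsilon_jf)=0$.
\end{proof}

\section{Reduction from {\bf TR} to {\bf 1--RM} without shift}\label{sec:zero}
Suppose that $\F$ has characteristic $p>0$ and is algebraically closed or finite. Let $N=n_1\cdots n_d$. We use the construction of \S\ref{sec:moment} with $n=n_1+\cdots+n_d$ and $k=N$, so that every tensor has rank at most $k$. The spaces $\cP_e,\cC,\cE$ are defined over the prime field, and $\lambda_c$ also makes sense for finite $\F$, because $\F$ is perfect.

Divide the $y$'s into $d$ groups $y^{(j)}=(y^{(j)}_1,\dots,y^{(j)}_{n_j})$. Let $\cB$ consist of the monomials that have degree at most $1$ in each group. There are $\prod_j(n_j+1)\leq N^2$ of them. If $\F$ is algebraically closed, let $W$ be the space of all linear functions $\lambda:\cE\to\F$. If $\F$ is finite, add the monomials $y_i^e$ with $e\leq|\F|$ to $\cB$, and let $W$ be the space of those $\lambda$ for which
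\begin{equation}\label{eq:finite}
\lambda\big((y_i^{|\F|}-y_i)\cP_D\big)=0\qquad(1\leq i\leq n).
\end{equation}
In both cases $W$ contains $\lambda_c$ for all $c\in\F^n$. For $\lambda\in W$ define
$$
T(\lambda)=\sum_{i_1,\dots,i_d}\lambda\big(y^{(1)}_{i_1}\cdots y^{(d)}_{i_d}\big)\,e_{i_1}\otimes\cdots\otimes e_{i_d}.
$$
If $c=(c^{(1)},\dots,c^{(d)})$, then $T(\lambda_c)=c^{(1)}\otimes\cdots\otimes c^{(d)}$.

\begin{theorem}\label{thm:zero}
For every $T\in V$ we have
$$
\min\{\rank H(\lambda)\mid\lambda\in W,\ T(\lambda)=T\}=\rank T.
$$
So there is a linear reduction with shift $0$. It is defined over the prime field, and it can be computed in time polynomial in $N$ and $p$ (in $N$ and $|\F|$ if $\F$ is finite). The same holds if the matrices $B_i$ are required to have rank $1$.
\end{theorem}
\begin{proof}
If $T=\sum_{j=1}^rc_j^{(1)}\otimes\cdots\otimes c_j^{(d)}$, then $\lambda=\lambda_{c_1}+\cdots+\lambda_{c_r}$ satisfies $T(\lambda)=T$ and $\rank H(\lambda)\leq r$.

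Conversely, suppose that $T(\lambda)=T$ and $\rank H(\lambda)=r$. We have to show that $\rank T\leq r$, and we may assume that $r\leq k$. By Theorem~\ref{thm:moment}, applied over the algebraic closure $\overline\F$, the tensor $T$ lies in the $\overline\F$-span of at most $r$ pure tensors $c_j^{(1)}\otimes\cdots\otimes c_j^{(d)}$. If $\F$ is finite, then (\ref{eq:finite}) and the last statement of that theorem show that $c_j\in\F^n$. Hence in both cases these pure tensors are defined over $\F$, and $T$ lies in their $\F$-span.

The matrix $H(\lambda)$ has polynomial size. To write it as $A(T)+\sum_ix_iB_i$, it suffices to know the linear relations among the elements that span $\cE$. These elements can have exponentially many monomials, so we find the relations one variable at a time, as in \cite{RS}. Let ${\mathcal S}_n$ be the list of all coefficients, with respect to $\alpha_1,\alpha_2,\alpha_3$, of the products
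$$
m\,t(\alpha_1)^{a_1}t(\alpha_2)^{a_2}t(\alpha_3)^{a_3}\qquad(m\in\cB,\ 0\leq a_1,a_2,a_3\leq D).
$$
This list has polynomial length and contains the spanning set of $\cE$. Let ${\mathcal S}_i$ be the list obtained by setting $z_{i+1}=\cdots=z_n=0$. The list ${\mathcal S}_0$ consists of known constants. Each member of ${\mathcal S}_i$ is a polynomial in $z_i$ of degree at most $3D+q|\cB|$. Because $\cB$ is closed under divisors, the binomial theorem expresses its coefficients as explicit linear combinations of members of ${\mathcal S}_{i-1}$. So the relations for ${\mathcal S}_i$ are found from those for ${\mathcal S}_{i-1}$ by solving a linear system of polynomial size over the prime field.

For the last statement we use \cite[\S2]{Derksen}. It replaces $B_1,\dots,B_s$ by polynomially many rank $1$ matrices of polynomial size, which do not depend on $A$, and it borders $A$ with zeros. The minimal rank stays the same.
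\end{proof}

\section{Reduction from other rank functions to {\bf RM}}\label{sec:other}
Suppose again that $\F$ is algebraically closed of characteristic $p>0$. The definition of $\mu_M$ makes sense for any vector space $V=\F^N$.

\begin{theorem}\label{thm:universal}
A function $f:V\to\N$ with $f(0)=0$ is equal to $\mu_M$ for some linear reduction $M$ if and only if
\begin{enumerate}
\item $f(aT)=f(T)$ for all $T\in V$ and all nonzero $a\in\F$;
\item $f(S+T)\leq f(S)+f(T)$ for all $S,T\in V$;
\item each set $X_j=\{T\mid f(T)\leq j\}$ is constructible.
\end{enumerate}
\end{theorem}
\begin{proof}
If $\mu_M(0)=0$, then after a translation of ${\bf x}$ we have $M(0,0)=0$. So $M$ is a linear map, and (1) and (2) follow. Condition (3) follows from Chevalley's theorem.

Now assume (1)--(3). Then $X_0$ is a subspace, and $f$ is bounded by the sum of its values on a basis. Choose $k\geq 1$ with $f\leq k$. A constructible set is a finite union of sets defined by equations and one inequation. So $X_j$ is the projection of an algebraic set $Z_j\subseteq\F^{N+1}$ onto the first $N$ coordinates. We use \S\ref{sec:moment} with $n=N+1$ and with a set $\cB$ whose span contains defining equations for $Z_1,\dots,Z_k$. Let $W_j$ be the space of all $\lambda$ such that $\lambda(g\cP_D)=0$ for each of the equations $g$ of $Z_j$. To an element $(T_0,\lambda_1,\dots,\lambda_k)$ of $W=X_0\oplus W_1\oplus\cdots\oplus W_k$ we attach the vector
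$$
T=T_0+T_1+\cdots+T_k,\qquad T_j=(\lambda_j(y_1),\dots,\lambda_j(y_N))\quad(j\geq 1),
$$
and the block diagonal matrix with $j$ copies of $H(\lambda_j)$ for $j=1,\dots,k$.

This matrix has rank $r=\sum_jj\rank H(\lambda_j)$. If $r>k$, then $f(T)\leq r$. If $r\leq k$, then by Theorem~\ref{thm:moment} each $T_j$ with $j\geq 1$ is a linear combination of at most $\rank H(\lambda_j)$ elements of $X_j$, and again $f(T)\leq r$.

To attain equality for a given $T$, take $T_0=T$ if $f(T)=0$. If $f(T)=j\geq 1$, let $\lambda_j$ be the evaluation $\lambda_c$ for a point $c\in Z_j$ over $T$. In both cases set all other components equal to $0$.
\end{proof}

\begin{example}
The theorem applies to border rank, slice rank, partition rank, and the rank with respect to any nondegenerate projective variety. We make no claim about the size of $M$ in this generality.
\end{example}

\section{Reduction from {\bf TR} to {\bf RM} over an arbitrary field}\label{sec:upper}
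Let $\F$ be any field and let $k=\dim V$. Suppose that $\Phi(T)$ is a matrix of linear forms on $V$ and that $c$ is an integer such that
\begin{equation}\label{eq:Phi}
\rank\Phi(T)\leq\rank T\leq\rank\Phi(T)+c\qquad\mbox{for all $T\in V$.}
\end{equation}
For $1\leq i\leq c+k$ we introduce an unknown scalar $\tau_i$ and unknown vectors $a_i^{(1)},\dots,a_i^{(d)}$. We also introduce unknown matrices $P,Q$. Put
$$
\Psi=\sum_{i=1}^{c+k}\tau_i\,a_i^{(1)}\otimes\cdots\otimes a_i^{(d)}
$$
and consider the equations
\begin{equation}\label{eq:system}
P\,\Phi(\Psi)\,Q-\diag(\tau_{c+1},\dots,\tau_{c+k})=0.
\end{equation}
Let ${\mathcal M}$ consist of $1$, the unknowns, and all divisors of the monomials in $\Psi$ and in (\ref{eq:system}). Let $W$ be the affine space of linear functions $\lambda$ on $\operatorname{span}({\mathcal M}\cdot{\mathcal M})$ that satisfy $\lambda(1)=1$ and vanish on the entries of the left side of (\ref{eq:system}). Define $T(\lambda)=\lambda(\Psi)$, entry by entry, and $J(\lambda)=(\lambda(mm'))_{m,m'\in{\mathcal M}}$. Let $E(\lambda)$ be the block diagonal matrix
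$$
E(\lambda)=\diag\big(\underbrace{J(\lambda),\dots,J(\lambda)}_{c},\ \Phi(T(\lambda)),\ \lambda(\tau_1),\dots,\lambda(\tau_c)\big).
$$

\begin{theorem}\label{thm:upper}
The matrix $E$ is a linear reduction with shift $c$. In particular, $(\F^n)^{\otimes d}$ has a linear reduction with shift $n^{d-1}$ and of size polynomial in $n^d$.
\end{theorem}
\begin{proof}
Suppose that $T(\lambda)=T$. If $\rank J(\lambda)\geq 2$, then
$$
\rank E(\lambda)\geq 2c+\rank\Phi(T)\geq c+\rank T.
$$
Otherwise $\rank J(\lambda)=1$, and $\lambda(mm')=\lambda(m)\lambda(m')$ for all $m,m'\in{\mathcal M}$. So $\lambda$ is the evaluation at a solution of (\ref{eq:system}) with $\Psi=T$. At most $\rank\Phi(T)$ of the scalars $\tau_{c+1},\dots,\tau_{c+k}$ are nonzero. Therefore
$$
\rank E(\lambda)=c+\rank\Phi(T)+|\{i\leq c\mid\tau_i\neq 0\}|\geq c+\rank T.
$$

To obtain equality, take a shortest decomposition of $T$. By (\ref{eq:Phi}) we can place $\rank\Phi(T)$ of its terms at indices $i>c$ and the others at indices $i\leq c$. Set $\tau_i=1$ at these indices and $\tau_i=0$ elsewhere, choose $P,Q$ to satisfy (\ref{eq:system}), and let $\lambda$ be the evaluation at this solution.

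For the last statement take $\Phi=0$ and $c=n^{d-1}$.
\end{proof}

\section{Reductions from {\bf TR} to {\bf RM} in characteristic $0$}\label{sec:lower}
From now on $\F$ has characteristic $0$. The first lemma says that, near a suitable point of a family of tensors, a low rank completion can be chosen as a power series. It is close to the ``numeric to symbolic'' transfer of \cite{GMOW}.

\begin{lemma}\label{lem:lift}
Suppose that $M$ is a linear reduction, $b\in\N$, and $\varphi:\F^e\to V$ is a polynomial map with $\mu_M(\varphi(a))\leq b$ for all $a\in\F^e$. Let $\Delta$ be a nonzero polynomial on $\F^e$. Then there are a point $a\in\F^e$ with $\Delta(a)\neq 0$, a vector ${\bf x}(u)$, a matrix $P(u)$ with $b$ columns and a matrix $Q(u)$ with $b$ rows, with entries in $\F[[u_1,\dots,u_e]]$, such that
\begin{equation}\label{eq:factor}
M(\varphi(a+u),{\bf x}(u))=P(u)Q(u).
\end{equation}
If $\varphi$ is homogeneous of positive degree, then $\mu_M(T)\leq 2b$ for every $T$ in the image of the derivative $d\varphi_a$.
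\end{lemma}
\begin{proof}
The set ${\mathcal Y}=\{(a,{\bf x})\in\F^e\times\F^s\mid\rank M(\varphi(a),{\bf x})\leq b\}$ projects onto $\F^e$. So its Zariski closure over $\overline\F$ has an irreducible component $Y$ that dominates $\overline\F^{\,e}$. The set ${\mathcal Y}\cap Y$ is dense in $Y$, so $Y$ is defined over $\F$. Let $b'\leq b$ be the generic rank of $M(\varphi(a),{\bf x})$ on $Y$.

In characteristic $0$ the projection $Y\to\overline\F^{\,e}$ is smooth on a dense open set. So there is a point $(a,{\bf x})\in{\mathcal Y}\cap Y$ at which the projection is smooth, the rank is $b'$ and $\Delta(a)\neq 0$. The formal implicit function theorem gives a section $u\mapsto(a+u,{\bf x}(u))$ of $Y$ through this point. The left side of (\ref{eq:factor}) then has an invertible $b'\times b'$ submatrix, and all its larger minors vanish. Hence it factors as stated.

Let $P_0,Q_0$ be the constant terms of $P,Q$, and let $P_1,Q_1,{\bf x}_1$ be the linear terms of $P,Q,{\bf x}(u)$. Since $M$ is affine, the terms of degree at most $1$ in (\ref{eq:factor}) give
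$$
M\big(\varphi(a)+d\varphi_a(u),{\bf x}(0)+{\bf x}_1(u)\big)=(P_0+P_1(u))Q_0+P_0Q_1(u).
$$
For every $u\in\F^e$ this matrix has rank at most $2b$. If $\varphi$ is homogeneous of positive degree, then $\varphi(a)$ lies in the image of $d\varphi_a$ by Euler's identity. So $\varphi(a)+d\varphi_a(u)$ runs through this image.
\end{proof}

\begin{example}\label{ex:pencil}
We show that the smallest shift for $V=\C^2\otimes\C^n\otimes\C^n$ is exactly $r=\lfloor n/2\rfloor$. Write $T=e_1\otimes S_1+e_2\otimes S_2$ and put the pencil $(S_1,S_2)$ in Kronecker normal form. By a theorem of Grigoriev and J\'aJ\'a (\cite{JaJa}, \cite[Chapter 19]{BCS}), $\rank T$ is the sum of the following numbers: $e+1$ for each block of size $e\times(e+1)$ or $(e+1)\times e$ with $e\geq 1$, the size of the regular part, and the largest number $\delta$ of Jordan blocks of size at least $2$ with a common eigenvalue.

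Take the $n\times 2n$ matrix $\Phi(T)=\begin{pmatrix}S_1&S_2\end{pmatrix}$. Then $\rank T-\rank\Phi(T)$ is $\delta$ plus the number of blocks of size $e\times(e+1)$ with $e\geq 1$. Every block counted here occupies at least two columns of the pencil. So (\ref{eq:Phi}) holds with $c=r$, and Theorem~\ref{thm:upper} gives shift $r$.

Suppose that $M$ has shift $c$. Apply Lemma~\ref{lem:lift} to $\varphi(v,X,Y)=v\otimes XY^t$, where $v\in\C^2$ and $X,Y\in\Mat_{n,r}(\C)$, with $b=c+r$. We may require that $v\neq 0$ and that $X,Y$ have rank $r$. In suitable bases, the image of the derivative contains
$$
e_1\otimes\begin{pmatrix}0&I_r\\ I_r&0\end{pmatrix}+e_2\otimes\begin{pmatrix}I_r&0\\0&0\end{pmatrix},
$$
bordered with zeros if $n$ is odd. This pencil has $r$ Jordan blocks of size $2$ with the same eigenvalue, so its rank is $3r$. We get $c+3r\leq 2(c+r)$, and $c\geq r$.
\end{example}

To obtain a bound of order $n^{d-1}$ we need a sum of $r$ tangent vectors to the set of pure tensors whose rank is well above $2r$, where $r$ has order $n^{d-1}$. Such a sum has border rank at most $2r$, so counting parameters is not enough. The substitution method (see \cite{BCS}) is not enough either, because it gives bounds that are linear in $n$. We will combine the two. The next lemma is a version of the substitution step in \cite[\S4]{Derksen}, in which the $r$ substituted vectors are nearly generic instead of linearly independent.

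\begin{lemma}\label{lem:subst}
Let $\K$ be a subfield of an algebraically closed field $\Omega$. Let $V'=\Omega^{m_2}\otimes\cdots\otimes\Omega^{m_d}$ and $\sigma=m_2+\cdots+m_d$. Suppose that
$$
T=S+\sum_{i=1}^rv_i\otimes L_i\in\Omega^{m_1}\otimes V',
$$
where $S,L_1,\dots,L_r$ are defined over $\K$, the $L_i$ are linearly independent, and the coordinates of $v_1,\dots,v_r$ have transcendence degree at least $m_1r-\delta$ over $\K$. Then there are $v_1',\dots,v_r'\in\Omega^{m_1}$ with
$$
\rank\Big(S+\sum_{i=1}^rv_i'\otimes L_i\Big)\leq\rank T-r+\frac{\delta+\sigma\rank T}{m_1}.
$$
\end{lemma}
\begin{proof}
Let $l=\rank T$. There is a subspace $U\subseteq V'$, spanned by $l$ pure tensors, with $T\in\Omega^{m_1}\otimes U$. The factors of these pure tensors generate a field $\K'$ of transcendence degree at most $\sigma l$ over $\K$. Let $L$ be the span of the $L_i$, and let $e=\dim(U\cap L)$.

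The tuples $(w_1,\dots,w_r)$ with $S+\sum_iw_i\otimes L_i\in\Omega^{m_1}\otimes U$ form an affine space of dimension $m_1e$. It is defined over $\K'$ and contains $(v_1,\dots,v_r)$. Therefore
$$
m_1r-\delta\leq\sigma l+m_1e.
$$
At most $l-e$ of the pure tensors span a complement $U'$ of $U\cap L$ in $U$. Write $T=T'+T''$ with $T'\in\Omega^{m_1}\otimes U'$ and $T''\in\Omega^{m_1}\otimes L$. Then $T'$ has the form $S+\sum_iv_i'\otimes L_i$, and $\rank T'\leq l-e$.
\end{proof}

Suppose that $m,\kappa$ are positive integers with $\kappa^dm\leq n$, and let $r=m^{d-1}$. Define
$$
\varphi({\bf a})=\sum_{i=1}^ra_i^{(1)}\otimes\cdots\otimes a_i^{(d)}\qquad(a_i^{(j)}\in\F^n).
$$
Its derivative is
\begin{equation}\label{eq:tangent}
d\varphi_{\bf a}({\bf v})=\sum_{i=1}^r\sum_{j=1}^da_i^{(1)}\otimes\cdots\otimes a_i^{(j-1)}\otimes v_i^{(j)}\otimes a_i^{(j+1)}\otimes\cdots\otimes a_i^{(d)}.
\end{equation}
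Let $\overline a$ denote the truncation of a vector $a$ to its first $m$ coordinates. For each $j$, the $r$ tensors $\bigotimes_{l\neq j}\overline a_i^{(l)}$ lie in a space of dimension $r$, and their determinant is a nonzero polynomial in ${\bf a}$. Let $\Delta({\bf a})$ be the product of these $d$ determinants.

\begin{lemma}\label{lem:tangent}
If $\Delta({\bf a})\neq 0$, then the image of $d\varphi_{\bf a}$ contains a tensor of rank at least $(d-d^3/\kappa)r$.
\end{lemma}
\begin{proof}
First let the coordinates of ${\bf v}$ be algebraically independent over $\F$, in an algebraically closed field $\Omega$. Put $m_j=\kappa^{d+1-j}m$. Let $T_0$ be obtained from $d\varphi_{\bf a}({\bf v})$ by truncating the $j$-th factor to its first $m_j$ coordinates, for every $j$. We will construct tensors
$$
T_j\in(\Omega^m)^{\otimes j}\otimes\Omega^{m_{j+1}}\otimes\cdots\otimes\Omega^{m_d}\qquad(1\leq j\leq d)
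$$
with
\begin{equation}\label{eq:drop}
\rank T_j\leq\rank T_{j-1}-r+d^2r/\kappa.
\end{equation}
The tensor $T_j$ will be the truncation of (\ref{eq:tangent}) to this format, with the vectors $v_i^{(l)}$ for $l\leq j$ replaced by other vectors in $\Omega^m$. In particular $\rank T_j\leq dr$.

Suppose that $T_{j-1}$ has been constructed. Move the $j$-th factor to the front and write $T_{j-1}=S+\sum_iv_i^{(j)}\otimes L_i$, with all vectors truncated. The tensors $L_i=\bigotimes_{l\neq j}a_i^{(l)}$ are linearly independent because $\Delta({\bf a})\neq 0$. Let $\K$ be generated over $\F$ by the coordinates of the $v_i^{(l)}$ with $l>j$ and by the $(j-1)mr$ coordinates of the replacement vectors. Then $S$ and the $L_i$ are defined over $\K$, and the truncated vectors $v_1^{(j)},\dots,v_r^{(j)}$ have transcendence degree at least $m_jr-(j-1)mr$ over $\K$.

We have $m\leq m_j/\kappa$, and every factor other than the $j$-th has dimension at most $m_j/\kappa$. So Lemma~\ref{lem:subst} applies with $\delta\leq(d-1)rm_j/\kappa$ and $\sigma\leq(d-1)m_j/\kappa$, and
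$$
\frac{\delta+\sigma\rank T_{j-1}}{m_j}\leq\frac{(d-1)(d+1)r}{\kappa}\leq\frac{d^2r}{\kappa}.
$$
We replace the $v_i^{(j)}$ as in that lemma, and truncate the $j$-th factor to $m$ coordinates. The result $T_j$ satisfies (\ref{eq:drop}).

Adding the inequalities (\ref{eq:drop}) gives $\rank d\varphi_{\bf a}({\bf v})\geq\rank T_0\geq(d-d^3/\kappa)r$ over $\Omega$. The set of ${\bf v}$ for which this bound fails is constructible and defined over $\F$, and it does not contain the generic point. So it is not dense, and it misses a point with coordinates in $\F$. The rank over $\F$ is at least the rank over $\Omega$.
\end{proof}

\begin{theorem}\label{thm:lower}
For $d\geq 3$ and $1\leq\gamma<d/2$ there is an $\epsilon>0$ such that the following holds for all sufficiently large $n$. If $\F$ has characteristic $0$ and $M$ is a linear reduction with
$$
c+\rank T\leq\mu_M(T)\leq c+\gamma\rank T\qquad\mbox{for all $T\in(\F^n)^{\otimes d}$,}
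$$
then $c\geq\epsilon n^{d-1}$. In particular, the smallest shift is $\Theta(n^{d-1})$.
\end{theorem}
\begin{proof}
Choose an integer $\kappa$ such that $\eta=d-2\gamma-d^3/\kappa>0$. For $n\geq\kappa^d$ let $m=\lfloor n/\kappa^d\rfloor$ and $r=m^{d-1}$. Apply Lemma~\ref{lem:lift} to $\varphi$ and $\Delta$ as above, with $b=\lfloor c+\gamma r\rfloor$. At the resulting point ${\bf a}$, let $T$ be the tensor given by Lemma~\ref{lem:tangent}. We have
$$
c+(d-d^3/\kappa)r\leq\mu_M(T)\leq 2c+2\gamma r.
$$
So $c\geq\eta r\geq\eta\,(n/(2\kappa^d))^{d-1}$. The last statement follows from the case $\gamma=1$ and Theorem~\ref{thm:upper}.
\end{proof}

Finally we allow a large multiplicative error but no shift. With Lemma~\ref{lem:lift}, the argument of \cite{EGOW,GMOW} for matrices of linear forms extends to matrices with unknown entries.

\begin{theorem}\label{thm:approx}
Suppose that $\F$ has characteristic $0$, that $\gamma_1,\gamma_2>0$, and that $M$ is a linear reduction with
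$$
\gamma_1\rank T\leq\mu_M(T)\leq\gamma_2\rank T\qquad\mbox{for all $T\in(\F^n)^{\otimes 3}$.}
$$
Then $\gamma_2/\gamma_1\geq n/24$. A flattening achieves $\gamma_2/\gamma_1=n$.
\end{theorem}
\begin{proof}
Since $\mu_M(0)=0$, we may assume that $M$ is a linear map. Apply Lemma~\ref{lem:lift} to $\varphi(u^{(1)},u^{(2)},u^{(3)})=u^{(1)}\otimes u^{(2)}\otimes u^{(3)}$ with $b=\lfloor\gamma_2\rfloor$. For $I\subseteq\{1,2,3\}$, let $P_I$ be the part of $P$ that is linear in each $u^{(j)}$ with $j\in I$ and does not involve the others. Define $Q_I$ in the same way. The trilinear part of ${\bf x}(u)$ is $\xi(\varphi(u))$ for a linear map $\xi:V\to\F^s$. So the trilinear part of (\ref{eq:factor}) is
$$
M\big(\varphi(u),\xi(\varphi(u))\big)=\sum_IP_I(u)Q_{I^c}(u).
$$
Each term on the right extends to a linear function of $T\in V$. The columns of its values lie in the span of the columns of the $n^{|I|}$ coefficient matrices of $P_I$. The rows lie in the span of the rows of the $n^{3-|I|}$ coefficient matrices of $Q_{I^c}$. It follows that
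$$
\mu_M(T)\leq\rank M(T,\xi(T))\leq b\sum_In^{\min\{|I|,3-|I|\}}=(6n+2)b\leq 8n\gamma_2
$$
for all $T$. By counting parameters, some $T$ has rank at least $n^2/3$. Hence $\gamma_1n^2/3\leq 8n\gamma_2$.

If a flattening of $T$ has rank $l$, then $T$ is a sum of $l$ tensors of the form $v\otimes S$ with $S\in\F^n\otimes\F^n$, so $l\leq\rank T\leq nl$.
\end{proof}

\begin{remark}
Over algebraically closed fields, the size in Theorem~\ref{thm:zero} has to grow with $p$, even for $2\times 2\times 2$ tensors. For a fixed matrix size, the existence of a linear reduction with shift $0$ is a first order sentence in the language of fields. It is false over $\C$ by Example~\ref{ex:pencil}. So it is false over all algebraically closed fields of sufficiently large characteristic.
\end{remark}

\end{document}
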